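# Limits on matching normative belief distributions with polynomial discounting of strong evidence

Claude

*Autonomous unpublished manuscript*

## Abstract

Approximate models of decision-making in changing environments can be judged by their response accuracy, or by the Kullback-Leibler (KL) divergence between the normative belief distribution and their own. Barendregt, Josić and Kilpatrick found numerically that cubic evidence discounting gives a much smaller divergence than linear discounting. We determine how far this improvement can go in their two-state model, at steady state and fixed input gain, when the evidence strength $m$ is large. Consider discounting polynomials of degree at most $d$, with $d\ge3$ odd, and an error budget $\varepsilon$ between $(\log m)^3/m$ and $1/\log m$. Up to an absolute additive constant, the least divergence is $\log\big(1+s/\sqrt{s+\log(m\varepsilon)}\big)$, where $s=(\log m)/d^2$. An accurate cubic model therefore gains only a bounded amount over the linear model. For $\varepsilon=1/\log m$, the least divergence becomes bounded at degree of order $(\log m)^{1/4}$. It then falls through infinitely many plateaus, and vanishes exactly when $d\ge(\log m)^{1/2-o(1)}$. Lastly, if no budget is imposed and $3\le d=o((\log m)^{1/4})$, the best-fitting models have bounded divergence, but their accuracy tends to chance.

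## 1 Introduction

Animals often have to act on conditions that change while they are being observed. In a laboratory version of this problem, subjects report the current direction of a noisy stimulus that reverses at random times (Glaze et al. 2015). An ideal observer integrates the evidence and discounts it through a hyperbolic sine nonlinearity (Wonham 1964; Veliz-Cuba et al. 2016). Simpler rules perform almost as well, and can describe the choices that animals make (Piet et al. 2018; Radillo et al. 2019).

Much is known about the accuracy of these rules when evidence is strong or, equivalently, switches are rare. The optimal error is known asymptotically, and a simplified filter can attain it (Khasminskii and Lazareva 1992; Khasminskii and Zeitouni 1996). Linear recurrences attain its order (Zhao et al. 2026). With Gaussian observations, exponential weighting loses a factor $2\log2$, while suitably shaped windows lose nothing to first order (Pambukyan and Nersisyan 2026). Accuracy thus reveals little about which rule is in use.

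Barendregt et al. (2019) proposed a finer test, which compares a model's whole belief distribution with the normative one using KL divergence. Such distributions might be estimated from confidence reports. In their computations, adding a cubic term to a linear leak changed accuracy only slightly but reduced the divergence substantially. To our knowledge, no bounds are known on what further terms can achieve.

Here we find the least divergence attainable with a given polynomial degree and error budget, up to an additive constant, for large evidence strength $m$ and a wide range of budgets. We work throughout with the steady state and input gain of the original model. No fixed degree keeps both the error below $1/\log m$ and the divergence bounded. When the degree grows with $m$, the divergence improves in steps, whose heights we identify. We also show that at any fixed degree $d\ge3$, minimizing the divergence alone selects observers whose accuracy tends to $1/2$ as $m\to\infty$.

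Our proofs combine the usual flux calculation for diffusion over a barrier (Gardiner 2004) with the polynomial inequalities of Markov and Remez. Using Markov's inequality to bound a degree from below is a familiar idea in complexity theory (Nisan and Szegedy 1994). It is also known that uniformly approximating a decaying exponential on an interval of length $L$, to fixed precision, takes degree of order $\sqrt L$ (Aggarwal and Alman 2022). That result does not settle our question, because a good model need not approximate the normative discounting function.

## 2 Normative and polynomial models of evidence discounting

Let the state $x(t)\in\{\pm1\}$ switch at rate 1. Following Barendregt et al. (2019), we let the observer's belief evolve as
$$
dy=m\,x(t)\,dt+\sqrt{2m}\,dW_t+f(y)\,dt. \tag{1}
$$
The observer responds with the sign of $y$. The normative discounting function is $f_N(y)=-2\sinh y$. For odd $d$, let $\mathcal F_d$ be the set of odd real polynomials of degree at most $d$ with negative leading coefficient. Their coefficients may depend on $m$ in any way.

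The belief relative to the state, $Y=xy$, has a steady state density $p$ that solves the Chapman-Kolmogorov equation
$$
0=-mp'-(fp)'+mp''+p(-y)-p(y). \tag{2}
$$
Writing $p_N$ for the normative density, our two measures of performance are
$$
\mathrm{Err}(f)=\int_{-\infty}^0p\,dy,\qquad \mathrm{KL}(f)=\int_{-\infty}^\infty p_N\log\frac{p_N}{p}\,dy .
$$

We set $L=\log m$, and all limits are taken as $m\to\infty$. Substitution in Eq. (2) shows that
$$
p_N(y)\propto(1+e^y)\,e^{-(2/m)\cosh y}. \tag{3}
$$
Hence $\mathrm{Err}(f_N)\sim L/m$, and $p_N(L+z)$ converges to the Gumbel density
$$
g(z)=e^{z-e^z}.
$$
This density has mean $-\gamma$, variance $\pi^2/6$ and entropy $1+\gamma$, where $\gamma$ is Euler's constant. Normative beliefs thus form a peak of fixed width that moves outward as the evidence strengthens.

Matching the normative accuracy is easy. For odd $d\ge3$ and large $m$, the monomial $f(y)=-m(y/y_*)^d$ with $y_*=L(d+1)/d$ satisfies (see Appendix A)
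$$
\mathrm{Err}(f)\le\frac{d+1}{d-1}\cdot\frac Lm+\frac4m. \tag{4}
$$
Any degree that tends to infinity, however slowly, is therefore enough for first-order optimal error. Matching the peak takes much more.

## 3 Trading response accuracy for a closer belief distribution

How small can the divergence be if the observer must remain accurate? For an error budget $\varepsilon$, define
$$
D(d,\varepsilon)=\inf\{\mathrm{KL}(f):f\in\mathcal F_d,\ \mathrm{Err}(f)\le\varepsilon\}.
$$
We consider budgets in the range
$$
L^3/m\le\varepsilon\le1/L, \tag{5}
$$
and introduce the two scales
$$
s=\frac L{d^2},\qquad B=\log(m\varepsilon).
$$
Eq. (5) implies $3\log L\le B\le L$.

**Theorem 1.** *There are absolute constants $C$ and $m_0$ such that, for all $m\ge m_0$, all odd $d\ge3$ and all $\varepsilon$ satisfying Eq. (5),*
$$
\left|D(d,\varepsilon)-\log\left(1+\frac{s}{\sqrt{s+B}}\right)\right|\le C. \tag{6}
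$$

We prove the lower bound in Appendix B, and build matching observers from Chebyshev polynomials in Appendix C. For intuition, define potentials $U$ and $V$, up to a common additive constant, by
$$
U'=-f/m,\qquad V(y)=U(y)-y .
$$
Between switches, $Y$ diffuses in the potential $V$, so matching $p_N$ requires a narrow well near $y=L$. Since $U$ is even, a steep inner wall of this well reappears near $-L$. There it holds the belief on the wrong side after each switch.

The budget allows a barrier of height about $B$, and the evidence can push the belief up a further height of about $s$. A polynomial of degree $d$ needs a distance of about $s$ to flatten out such a wall. The curvature of the well is then at most of order $(s+B)/s^2$, which gives the width that appears in Eq. (6).

For fixed $d$, Theorem 1 gives $D=\frac12\log\log m+O(1)$ throughout the range (5). The linear model $f(y)=-my/L$ already has $\mathrm{KL}(f)\le\frac12\log\log m+O(1)$ (see Appendix C). The advantage of an accurate cubic model is therefore bounded, while its own divergence is not.

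For growing $d$, the budget matters. If $\varepsilon=1/L$, then $D$ is bounded exactly when $d$ is at least of order $L^{1/4}$. If $\varepsilon=L^3/m$, the required order is $L^{1/2}/(\log L)^{1/4}$. In particular, every observer with bounded divergence and error of the normative order needs a degree at least this large.

## 4 Stepwise improvement with the degree of discounting

Once the divergence is bounded, how does it approach zero? The answer involves the best approximation of $g$ by a density with polynomial logarithm, a type of problem studied by Barron and Sheu (1991). For $k\ge2$, let
$$
\kappa_k=\inf\left\{\int g\log\frac{g}{e^{-P}}\,dz:\ P\text{ a polynomial},\ \deg P\le k,\ \int e^{-P}dz=1\right\}.
$$
Integrability forces $\deg P$ to be even, so $\kappa_{k+1}=\kappa_k$ for even $k$. The $\kappa_k$ are positive, nonincreasing and tend to zero (see Appendix A). Matching a Gaussian to the first two moments of $g$ gives
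$$
\kappa_2=\tfrac12\log(\pi^3e/3)-1-\gamma\approx0.0906 .
$$

**Theorem 2.** *Fix an even $k\ge2$. Let $d=d(m)\ge3$ be odd, and let $\varepsilon=\varepsilon(m)$ satisfy Eq. (5).*

1. *If $B/s^k\to\infty$, then $\limsup D(d,\varepsilon)\le\kappa_k$.*
2. *If $B/s^{k+2}\to0$, then $\liminf D(d,\varepsilon)\ge\kappa_k$.*

For example, take $\varepsilon=1/L$ and $d\sim L^\alpha$ with $\alpha>0$ fixed. Theorems 1 and 2 give the following values.

| Growth of the degree | Least divergence |
|---|---|
| $\alpha<1/4$ | $(\frac12-2\alpha)\log L+O(1)$ |
| $1/4<\alpha<3/8$ | $\kappa_2+o(1)$ |
| $3/8<\alpha<5/12$ | $\kappa_4+o(1)$ |
| $\frac12-\frac1{2k}<\alpha<\frac12-\frac1{2(k+2)}$, $k$ even | $\kappa_k+o(1)$ |
| $\alpha\ge1/2$ | $o(1)$ |

Within a plateau, the number of free coefficients can grow by a power of $\log m$ without improving the limiting fit. The reason is that accuracy bounds the $r$th derivative of $V$ near the peak by a multiple of $(s+B)/s^r$. Only finitely many derivatives survive in the limit, and the others cannot help to shape the peak.

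Since $\kappa_k>0$ and $\kappa_k\to0$, there are infinitely many distinct plateaus. The same two facts show that $D(d,1/L)\to0$ if and only if $d\ge L^{1/2-o(1)}$.

## 5 Minimizing KL divergence without an error budget

Barendregt et al. (2019) tuned their cubic model to minimize the divergence alone. Separately, they observed that a mistuned cubic can become bistable and respond poorly. For large $m$, a bistable model fits better than every cubic with error at most $1/L$. Consider
$$
f(y)=-\frac{my}{L}\left[1+\frac6{\pi^2}\left(\gamma+\frac{y^2-L^2}{2L}\right)\right]. \tag{7}
$$
This model has deep, narrow wells near $\pm L$, and the belief stays in one of them while the state switches. Half of the relative belief distribution is then in the wrong well, which costs only $\log2$ in divergence. The next result shows that no polynomial of low degree avoids this cost.

**Theorem 3.** *Let $d=d(m)$ be odd, with $3\le d=o(L^{1/4})$. Then*
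$$
\inf_{f\in\mathcal F_d}\mathrm{KL}(f)=\log2+\kappa_{(d+1)/2}+o(1). \tag{8}
$$
*Every sequence $f_m\in\mathcal F_d$ with bounded divergence satisfies*
$$
\mathrm{KL}(f_m)\ge\log\frac1{\mathrm{Err}(f_m)}+\kappa_{(d+1)/2}-o(1). \tag{9}
$$
*In particular, if $\mathrm{KL}(f_m)$ is within $o(1)$ of the infimum, then $\mathrm{Err}(f_m)\to1/2$.*

The proof is in Appendix D. For cubic models, the limit in Eq. (8) is about $0.784$, and Eq. (7) attains it.

The scale $L^{1/4}$ is sharp. If $d/L^{1/4}\to\infty$, Theorem 2 bounds the infimum by $\kappa_2+o(1)$. Applying Eq. (14) below with $A=(0,\infty)$ then shows that the best-fitting models have accuracy at least $e^{-\kappa_2}-o(1)$, which exceeds $0.91$.

## 6 Conclusion

When evidence is strong, response accuracy and belief distributions place very different demands on polynomial discounting. Any growing degree can reproduce the normative error to first order. Reproducing the belief distribution as well takes degree at least $(\log m)^{1/2-o(1)}$. At fixed degree $d\ge3$ the two measures eventually conflict, which is a reason to report accuracy alongside a fit based on KL divergence.

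These results are asymptotic, and the divergence of accurate models grows only like $\log\log m$. They do not contradict the good cubic fits that Barendregt et al. (2019) found at $m=50$. We have not estimated where the bistable fit takes over, and we expect that value of $m$ to lie far beyond experimental ranges.

The bounds also use the fixed input gain in Eq. (1), which measures belief in log-likelihood units. They do not cover observers whose confidence is freely rescaled before it is reported. It would be useful to find the analogue of Eq. (6) for such observers, and for tasks with pulsatile evidence.

## Appendix A: Steady state identities

Throughout the appendices, $m$ is large and $z=y-L$. The positive constants $C$ and $c$ depend only on quantities declared fixed.

**The flux identity.** Let $f\in\mathcal F_d$. The noise is nondegenerate, the switching rates are positive, and every positive even power of $y$ is a Lyapunov function. Hence there is a unique steady state, with a smooth positive density $p$ and finite moments. Define the even function
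$$
M(y)=\Pr(Y>y)-\Pr(Y<-y).
$$
Eq. (2) says that $m(p'+V'p)+M$ is constant. Since $p$, $V'p$ and $M$ are integrable, the constant is zero. Thus $(pe^V)'=-Me^V/m$, or
$$
p(y)=p(y')e^{V(y')-V(y)}+\frac1m\int_y^{y'}M(v)e^{V(v)-V(y)}\,dv . \tag{10}
$$

Put $\rho(y)=p(y)+p(-y)$. Combining the differential identity at $y$ and at $-y$ gives
$$
\rho'+U'\rho=p(y)-p(-y),\qquad M''+U'M'-\frac2mM=-\rho .
$$
The first equation implies
$$
|(\log\rho+U)'|\le1. \tag{11}
$$
The second rules out a negative minimum of $M$. Since $M(\pm\infty)=0$, we conclude that
$$
0\le M\le1,\qquad pe^V\text{ is nonincreasing},\qquad \mathrm{Err}(f)=\tfrac12(1-M(0))\le\tfrac12 . \tag{12}
$$

**The normative density.** By Eq. (3), $p_N(L+z)$ is proportional to $(e^z+m^{-1})\exp(-e^z-e^{-z}/m^2)$. The inequality $e^{-v}\le v^{-1/2}$ gives $m^{-1}\exp(-e^{-z}/m^2)\le e^{z/2}$. By dominated convergence,
$$
p_N(L+z)\to g(z),\qquad p_N(L+z)\le C(e^z+e^{z/2})e^{-e^z},\qquad -\int p_N\log p_N\to1+\gamma. \tag{13}
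$$
The first limit is locally uniform, and $\int p_N|\log p_N|\le C$.

For a set $A$ with normative probability $\nu$, Jensen's inequality gives
$$
\begin{aligned}
\mathrm{KL}(f)&\ge\int_Ap_N\log\frac{p_N}p+(1-\nu)\log(1-\nu)\\
&\ge\nu\log\frac{\nu}{\Pr(Y\in A)}+(1-\nu)\log(1-\nu).
\end{aligned} \tag{14}
$$

**Proof of Eq. (4).** Normalize $V(y_*)=0$. Then $V$ is convex, $V(0)=L$ and $V'(0)=-1$, so $\int_{-\infty}^0e^{-V}\le1/m$. Also $V(y)\le y_*-y$ on $[0,y_*]$, so Eq. (12) gives $p(y_*)\le2$.

Integrate Eq. (10) over $y<0$ with $y'=y_*$, and exchange the order of integration. By convexity,
$$
m\,\mathrm{Err}(f)\le2+\int_{-\infty}^0\frac{dv}{1+|v/y_*|^d}+\int_0^{y_*}e^{-vd/(d+1)}\,dv\le4+\frac{d}{d-1}\,y_* .\qquad\square
$$

**Properties of $\kappa_k$.** Suppose $\kappa_k=0$. By Pinsker's inequality, some sequence $e^{-P_i}$ converges to $g$ in $L^1$, and hence almost everywhere along a subsequence. Polynomials of degree at most $k$ would then converge almost everywhere to $e^z-z$, which is impossible. Thus $\kappa_k>0$.

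Polynomials are dense in $L^2(g)$ because $\int e^{|z|/2}g<\infty$. Choose polynomials $Q_i\to\sqrt{e^z-z}$ in $L^2(g)$ and almost everywhere. For fixed $\eta>0$, put $P_i=Q_i^2+\eta z^2$. Then
$$
\int gP_i\to1+\gamma+\eta\int z^2g,\qquad \int e^{-P_i}\to\int ge^{-\eta z^2}\le1 .
$$
Normalizing $e^{-P_i}$ gives $\lim_k\kappa_k\le\eta\int z^2g$. Since $\eta$ is arbitrary, $\kappa_k\to0$.

## Appendix B: Lower bounds on the divergence

Let $T_n$ be the Chebyshev polynomial with $T_n(\cos\phi)=\cos n\phi$. Each of its derivatives is a nonnegative combination of $T_0,\dots,T_n$, and $T_n^{(r)}(1)\le n^{2r}$. Hence, for $n\ge1$, $r\ge0$ and real $v$,
$$
|T_n^{(r)}(v)|\le n^{2r}\exp\left(n\sqrt{2(|v|-1)_+}\right). \tag{15}
$$

We use the inequalities of Remez and Markov (Borwein and Erdélyi 1995, Section 5.1). If $\deg Q\le d$, $J$ is a compact interval and $E\subset J$ has positive measure, then
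$$
\max_J|Q|\le T_d\!\left(\frac{2|J|}{|E|}-1\right)\sup_E|Q|,\qquad \max_J|Q'|\le\frac{2d^2}{|J|}\max_J|Q| .
$$

**Good points.** Fix $t\ge1$ and suppose $\mathrm{KL}(f)\le K$. Since $\int p_N\log_+(p/p_N)\le1$, we have $\int p_N\log_+(1/p)\le K+C$. On the interval $I=[L-t-1,L-t]$ we have $p_N\ge c$, $\int_I\rho\le1$ and $\int_Ip(-y)\,dy\le\mathrm{Err}(f)$. Each of the inequalities
$$
\log\frac1{p(y)}\le C(K+1),\qquad \rho(y)\le4,\qquad p(-y)\le4\,\mathrm{Err}(f) \tag{16}
$$
therefore fails on at most a quarter of $I$. We call a point of $I$ *good* if all three hold. The good points have measure at least $1/4$.

The first lemma limits the shape of the well.

**Lemma 1.** *Fix $t\ge1$ and an integer $r\ge2$. Let $f\in\mathcal F_d$, with $s=L/d^2\ge1$. Suppose that $\mathrm{KL}(f)\le K$, that $\mathrm{Err}(f)\le e^B/m$ for some $B\ge0$, and that $M\ge\theta>0$ on $[0,L-t]$. Put $H=s+B+K+\log(1/\theta)$. Then*
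$$
|V^{(r)}(y)|\le CHs^{-r}\qquad\text{for }|y-L|\le s .
$$

*Proof.* Let $y_0$ be a good point. The set of $y\ge0$ where $\rho(y)>1$ has measure at most 1. For all other $y\in[0,y_0]$, Eqs. (11) and (16) give
$$
U(y)-U(y_0)\ge-(y_0-y)-C(K+1).
$$

Next apply Eq. (10) between $-y_0$ and $0$. Since $U$ and $M$ are even,
$$
\frac{4e^B}m\ge p(-y_0)\ge\frac\theta m\int_0^{y_0}e^{U(y)-U(y_0)-(y_0-y)}\,dy .
$$
Outside another subset of $[0,y_0]$ of measure at most 1, we therefore have
$$
U(y)-U(y_0)\le(y_0-y)+B+\log(4/\theta).
$$

The polynomial $Q(y)=(U(y)-U(y_0))/(y-y_0)$ has degree at most $d$. Let $E$ be $[0,y_0-s/4]$ with the two exceptional sets removed, and let $J=[0,L+s]$. Then $|Q|\le CH/s$ on $E$, while $|E|\ge L/2$ and $|J\setminus E|\le Cs$.

The factor in the Remez inequality is thus at most $T_d(1+C/d^2)$, which is bounded by Eq. (15). Repeated use of Markov's inequality gives $|Q^{(i)}|\le CHs^{-i-1}$ on $J$ for $0\le i\le r$. The claim follows from $V^{(r)}=(y-y_0)Q^{(r)}+rQ^{(r-1)}$. $\square$

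The next two lemmas turn derivative bounds into bounds on the divergence.

**Lemma 2.** *Fix $C_0$. If $2\le w\le\sqrt s$ and $|V''|\le C_0/w^2$ on $[L-s,L+s]$, then $\mathrm{KL}(f)\ge\log w-C$.*

*Proof.* Let $y\in A=[L-s/2,L+s/2]$, and note that $w\le s/2$. By Taylor's theorem, $V\le V(y)+C_0$ on one of the intervals $[y-w,y]$ and $[y,y+w]$. Averaging Eq. (10) over $y'$ in that interval gives
$$
p(y)\le e^{C_0}\left(\frac1w+\frac wm\right)\le\frac Cw .
$$
By Eq. (13), $A$ has normative probability $\nu\ge1-Ce^{-s/4}$. The first line of Eq. (14) now gives $\mathrm{KL}(f)\ge\nu\log w-C\ge\log w-C$. $\square$

**Lemma 3.** *Fix $r\ge2$, and consider a sequence of polynomial observers with bounded divergence. Suppose that $V(L+z)=R_m(\zeta_m(z))+o(1)$ locally uniformly, where $R_m$ is a polynomial of degree at most $r$, and $\zeta_m(z)$ is either $z$ or $z+z^2/(2L)$. Then along a subsequence,*
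$$
p(L+z)\to\mu e^{-P(z)}\ \text{locally uniformly},\qquad \liminf\mathrm{KL}\ge\kappa_r+\log(1/\mu),
$$
*where $0<\mu\le1$, $P$ is a polynomial of degree at most $r$, and $\int e^{-P}=1$.*

*Proof.* Take $t=1$. At good points $|\log\rho|\le C$, so by Eq. (11) $V$ has bounded oscillation on the set of good points. The corresponding values of $\zeta_m$ fill a set of measure at least $1/5$ in a fixed interval. By the Remez inequality, the nonconstant coefficients of $R_m$ are bounded. Along a subsequence, $V(L+z)-V(L)$ thus converges locally uniformly to a polynomial of degree at most $r$.

On compact sets, Eq. (10) gives
$$
p(L+z)=\big(p(L)+O(1/m)\big)e^{V(L)-V(L+z)}.
$$
Evaluating this at a good point shows that $p(L)$ is bounded above and away from zero. A further subsequence has the stated limit, and $\mu\le1$ by Fatou's lemma. Finally, apply the first line of Eq. (14) with $A=[L-t,L+t]$, and let $m\to\infty$ and then $t\to\infty$. $\square$

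**Proof of the lower bounds in Theorems 1 and 2.** Suppose that $s\ge1$, $\mathrm{Err}(f)\le\varepsilon$ and $\mathrm{KL}(f)\le\frac12\log L$. The set $(L-2,\infty)$ has normative probability above $3/4$, so Eq. (14) gives $\Pr(Y>L-2)\ge cL^{-2/3}$. On $[0,L-2]$ we then have
$$
M\ge\Pr(Y>L-2)-\mathrm{Err}(f)\ge1/L .
$$
Lemma 1 applies with $\theta=1/L$ and $H\le2(s+B)$. For each fixed $r\ge2$ it gives
$$
|V^{(r)}|\le C(s+B)s^{-r}\qquad\text{on }[L-s,L+s]. \tag{17}
$$

For Theorem 1, put $w=s/\sqrt{s+B}$, so that $w\le\sqrt s\le\sqrt L$. The lower bound is immediate if $w<2$ or $\mathrm{KL}(f)>\frac12\log L$. Otherwise it follows from Eq. (17) with $r=2$ and Lemma 2.

For part 2 of Theorem 2, it suffices to consider sequences with bounded divergence. The hypothesis forces $s\to\infty$, and Eq. (17) shows that $V^{(k+2)}(L+z)\to0$ locally uniformly. Apply Lemma 3 to the Taylor polynomial of degree $k+1$. Every subsequence then has a further subsequence on which $\liminf\mathrm{KL}\ge\kappa_{k+1}=\kappa_k$. $\square$

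## Appendix C: Constructing discounting functions that attain the bounds

We first estimate the divergence directly from the potential.

**Lemma 4.** *Let $f\in\mathcal F_d$ and normalize $V(L)=0$. Suppose that $\Gamma\ge0$ satisfies $\eta:=e^\Gamma L^2/m\le1/L$, and that*
$$
\begin{aligned}
V(y')&\le V(y)+\Gamma&&\text{for }0\le y\le y'\le L,\\
V(y')&\ge V(y)+\frac{(y'-y)^2}{2L}-\Gamma&&\text{for }L\le y\le y'.
\end{aligned}
$$
*Then, uniformly over such $f$,*
$$
\mathrm{KL}(f)\le-\log(1-\mathrm{Err}(f))+\log\int_0^\infty e^{-V}+\int p_NV-(1+\gamma)+o(1).
$$

*Proof.* By Eqs. (10) and (12), $p\le p(L)e^{-V}+e^\Gamma L/m$ on $[0,L]$, and $p\le p(L)e^{-V}$ on $[L,\infty)$. Hence
$$
p(L)\int_0^\infty e^{-V}\ge1-\mathrm{Err}(f)-\eta .
$$
For $y\le L$, Eq. (12) gives $p\ge p(L)e^{-V}$. For $y\ge L$, it gives
$$
M(y)\le\int_y^\infty p\le p(y)\int_y^\infty e^{V(y)-V(v)}\,dv\le p(y)\,e^\Gamma\sqrt{\pi L/2}.
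$$
There $(\log p+V)'=-M/(mp)\ge-\eta$. Therefore
$$
-\log p\le-\log p(L)+V+\eta z_+
$$
on the whole line. Integrate against $p_N$, using Eq. (13) and $\mathrm{Err}(f)\le1/2$. $\square$

The linear model $f=-my/L$ has $V=z^2/(2L)$, and we may take $\Gamma=0$. Lemma 4 gives $\mathrm{KL}(f)\le\frac12\log L+C$, as stated in Section 3.

**Two auxiliary polynomials.** Fix an even $k\ge2$, and suppose $d+1\ge2k$ and $s\ge1$. Let $j\le d$ be the largest integer congruent to 3 modulo 4. Let $n$ be the largest even integer with $kn\le d+1$. Both are comparable to $d$.

Let $F_n=\frac1{n+1}\sum_{i=0}^nT_{|n-2i|}$. This is an even polynomial with
$$
F_n(\cos\phi)=\frac{\sin(n+1)\phi}{(n+1)\sin\phi},\qquad F_n'(1)=\frac{n(n+2)}3 .
$$
Put $\sigma=L/F_n'(1)$, which is comparable to $s$, and define
$$
V_0(y)=\int_L^y\big(T_j(v/L)-1\big)\,dv,\qquad \psi(y)=\sigma\big(F_n(y/L)-1\big).
$$
We need four properties.

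(a) $V_0$ is nonincreasing on $(-\infty,L]$, and $V_0'\le-1-|y/L|^3$ for $y\le-L$. On $[L,\infty)$, $V_0'\ge0$ and $V_0''\ge j^2/L$. Also $V_0(0)\ge L$, because $\int_0^1T_j=-1/(j-1)$ for our choice of $j$.

(b) $-2\sigma\le\psi\le0$ on $[-L,L]$. Outside this interval, $\psi$ increases with $|y|$, and $\psi\ge z$ for $y\ge L$.

(c) For all $y$, we have $V_0\ge0$ and $V_0+|\psi-z|\le C(z^2/s)e^{\sqrt{2|z|}}$.

(d) For $y\ge0$, we have $V_0\ge c\min(z^2/s,|z|)$ and $|\psi|\ge c\min(|z|,s)$.

Properties (a) and (b) use $|T_i|\le1$ on $[-1,1]$, together with convexity and $T_i(v)\ge v^i$ on $[1,\infty)$. Property (c) follows from Taylor's theorem at $L$ and Eq. (15).

For $y\ge L$, property (d) follows from (a) and (b). Otherwise write $y=L\cos\phi$ with $0\le\phi\le\pi/2$, so that $|z|$ is comparable to $L\phi^2$. Then
$$
V_0\ge\frac{2L}{\pi}\int_0^\phi(1-\cos jv)\,v\,dv\ge cL\min(j^2\phi^4,\phi^2).
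$$
If $n\phi\le\pi$, averaging the bound $1-\cos v\ge2v^2/\pi^2$ over $v=|n-2i|\phi$ gives $1-F_n(\cos\phi)\ge cn^2\phi^2$. If $n\phi\ge\pi$, the sine formula gives $|F_n(\cos\phi)|\le1/2$. This proves (d).

**The observer.** Let $P$ have even degree between 2 and $k$, positive leading coefficient, coefficients bounded by $C$, and $P(0)=0$. Set
$$
V=V_0+P(\psi),\qquad\text{that is,}\qquad f(y)=-m\left[T_j(y/L)+P'(\psi(y))\,\psi'(y)\right].
$$
Then $f\in\mathcal F_d$. Define
$$
\Gamma=\sup\{P(u)-P(u'):\ u,u'\ge-2\sigma,\ u\le\max(u',0)\}.
$$
By (a) and (b), the two inequalities on $V$ in Lemma 4 hold. Moreover,
$$
V(v)-V(y)\le V_0(v)-V_0(y)+\Gamma\qquad\text{for all }y\le v\le L .
$$

By (c), $V$ is bounded on $[L-1,L]$, so Eq. (12) gives $p(L)\le C$. Integrating Eq. (10) over $y<0$ with $y'=L$ yields
$$
\mathrm{Err}(f)\le Ce^\Gamma\int_{-\infty}^0e^{-V_0}+\frac{e^\Gamma}m\int_{-\infty}^L\int_{-\infty}^ve^{V_0(v)-V_0(y)}\,dy\,dv .
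$$
By (a), the first integral is at most $(L+1)/m$. The inner integral in the second term is at most $2L+1$ for $|v|\le L$, and at most $|L/v|^3$ for $v<-L$. Hence $\mathrm{Err}(f)\le CL^2e^\Gamma/m$. Since $L^2\le e^{2B/3}$, for large $m$ we obtain
$$
\Gamma\le B/4\quad\Longrightarrow\quad \mathrm{Err}(f)\le\varepsilon\ \text{ and }\ e^\Gamma L^2/m\le1/L. \tag{18}
$$

**Proof of the upper bound in Theorem 1.** Put $w=s/\sqrt{s+B}$. If $s<\sqrt B$, lower $d$ until $\sqrt B\le s\le2\sqrt B$. This is possible because $B\le L$. It cannot decrease $D$, and it changes $\log(1+w)$ by a bounded amount. We may thus assume $s\ge\sqrt B$.

Take $k=2$ and $P(u)=Bu^2/(16\sigma^2)$. Its coefficient is bounded and $\Gamma=B/4$, so Eq. (18) applies. By (c) and Eq. (13), $\int p_NV\le C$. For $y\ge0$, property (d) gives $V\ge cz^2/w^2$ when $|z|\le s$, and $V\ge c|z|$ otherwise. Hence $\int_0^\infty e^{-V}\le C(1+w)$, and Lemma 4 gives $\mathrm{KL}(f)\le\log(1+w)+C$. $\square$

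**Proof of part 1 of Theorem 2.** Since $B\to\infty$, we may lower $d$ so that $s\to\infty$ while $B/s^k\to\infty$ still holds. As $B\le L$, we also have $d\to\infty$.

Fix $P$ of degree at most $k$ with $P(0)=0$ and $\int e^{-P}<\infty$. Then $\Gamma\le Cs^k=o(B)$, so Eq. (18) applies. By (c), $V(L+z)\to P(z)$ and $|V(L+z)|\le Ce^{C\sqrt{|z|}}$. By (d), $V\ge c|z|-C$ for $y\ge0$. Lemma 4 and dominated convergence give
$$
\limsup\mathrm{KL}(f)\le\log\int e^{-P}+\int gP-(1+\gamma). \tag{19}
$$
The infimum of the right side over such $P$ is $\kappa_k$. $\square$

## Appendix D: Fits without an error budget

To prove Theorem 3, we may pass to subsequences on which $d$ is constant or tends to infinity.

**Upper bound in Eq. (8).** Fix $P$ with $P(0)=0$, $\int e^{-P}<\infty$ and $\deg P\le(d+1)/2$. Set
$$
u=\frac{y^2-L^2}{2L}=z+\frac{z^2}{2L},\qquad V=\frac{z^2}{2L}+P(u).
$$
Then $U=L+u+P(u)$ is even, and $f=-mU'\in\mathcal F_d$.

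On $y\ge0$, the function $u$ is increasing and $|u|\ge|z|/2$. Since $P$ decreases near $-\infty$ and increases near $+\infty$, the hypotheses of Lemma 4 hold with a constant $\Gamma$. Using $\mathrm{Err}(f)\le1/2$ and dominated convergence, we obtain Eq. (19) with an additional $\log2$ on the right.

Taking the infimum over $P$ proves the upper bound. When $d\to\infty$, we use $\kappa_k\to0$. The choice $P(u)=(3/\pi^2)(u^2+2\gamma u)$ attains $\kappa_2$ and gives Eq. (7).

**Proof of Eq. (9).** Let the divergence be bounded, and pass to a subsequence on which $\mathrm{Err}(f_m)\to e_*$. We claim that, for each fixed $t\ge1$,
$$
\limsup\Pr(Y>L-t)\le e_*. \tag{20}
$$
Otherwise, along a subsequence, $M\ge\theta$ on $[0,L-t]$ for a fixed $\theta>0$. Lemma 1 with $B=L$ gives $|V''|\le CL/s^2$ on $[L-s,L+s]$. Lemma 2 then applies with
$$
w=s/\sqrt L=\sqrt L/d^2\to\infty,
$$
which contradicts the bound on the divergence.

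If $d\to\infty$, apply Eqs. (14) and (20) with $A=(L-t,\infty)$, and let $t\to\infty$. This gives $\liminf\mathrm{KL}\ge\log(1/e_*)$, and in particular $e_*>0$. Eq. (9) follows because $\kappa_{(d+1)/2}\to0$.

If $d$ is constant, the even polynomial $U$ is a polynomial in $u$ of degree at most $(d+1)/2$. So is $R_m(u)=U-L-u$, and $V(L+z)=R_m(u)+z^2/(2L)$. Lemma 3 applies with $r=(d+1)/2$, and Eq. (20) gives $\mu\le e_*$. This proves Eq. (9).

Finally, $\mathrm{Err}(f_m)\le1/2$ by Eq. (12), so Eq. (9) gives the lower bound in Eq. (8). Together, Eqs. (8) and (9) force $\mathrm{Err}(f_m)\to1/2$ for every asymptotically minimizing sequence. $\square$
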